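# An Elementary Proof of the Limit Theorem for the Generalized Hosmer-Lemeshow Goodness-of-Fit Test

Claude

*Autonomous unpublished manuscript*

## Summary

The generalized Hosmer-Lemeshow (GHL) test of Surjanovic, Lockhart, and Loughin (2020) checks the fit of a generalized linear model (GLM) by summing residuals over groups chosen by the data. Its chi-squared limit was derived from a functional central limit theorem, and the consistency of its covariance estimator from entropy bounds and a Donsker theorem. We prove the same theorem, under the same conditions, without empirical process theory. The ordinary law of large numbers and central limit theorem suffice once a maximal inequality for half-spaces is available. We prove that inequality by two short inductions: one pairs points across a median, and the other uses only means and variances.

*Key Words:* data-dependent cells, Efron-Stein inequality, generalized linear model, Hosmer-Lemeshow test, maximal inequality

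## 1 Introduction

The test of Hosmer and Lemeshow (1980) assesses a logistic regression by grouping observations according to their fitted values. Surjanovic, Lockhart, and Loughin (2020), henceforth SLL, extended it to a wide family of GLMs. They showed that a suitable quadratic form in the grouped residuals is asymptotically chi-squared.

The main difficulty is that the same responses determine both the residuals and the groups. Only a vanishing fraction of the observations change group when the estimates are replaced by their limits, but which ones do so depends on the errors. If the group boundaries could only slide, Kolmogorov's maximal inequality would control the effect. Here they are hyperplanes that also tilt. Moreover, the limit theorem assumes neither a density for the linear predictor nor a rate of convergence for the interval endpoints.

We bound sums of errors over all half-spaces at once, using the following geometric fact. Any finite weighted point set has a bounded number of subsets, each carrying at least a fixed share of the weight, such that no half-space splits them all. On an unsplit subset there is only one sum to consider. We can therefore remove that subset and apply induction to the rest.

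Section 2 reviews earlier proofs and fixes notation. Section 3 describes the statistic, and Section 4 compares our argument with the existing ones. The conditions and the Theorem are stated in the Appendix. The complete proof is in the Supporting Information that follows it.

## 2 Background and Notation

Moore (1971) and Moore and Spruill (1975) developed chi-squared theory for random rectangular cells. Ruymgaart (1975) gave another treatment of Moore's remainder terms, based on a lemma of Bahadur. Pollard (1979) admitted cells of general shape by using the central limit theorem for empirical measures of Dudley (1978), and Andrews (1988) carried this approach over to models with covariates.

SLL take the normal limit of the grouped residuals from the weak convergence theorem of Stute and Zhu (2002). They prove consistency of their covariance estimator with Glivenko-Cantelli and Donsker theorems from Kosorok (2007). Recent work follows the same route: for logistic regression, Ebrahim et al. (2026) handle estimated groups by Pollard's empirical process argument.

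The ingredients of our proof also have a history. Lemma 1 is a standard plug-in law of large numbers; compare Lemma 4.3 of Newey and McFadden (1994). The inequality in Lemma 2 is a known consequence of chaining (see Pollard, 1990). Lemma 3 is a weak form of the partition theorem of Yao and Yao (1985), and our proof of it adapts the pairing device of Megiddo (1984); see also Dyer (1986). The variance bound that we use is that of Efron and Stein (1981) and Steele (1986). Our contribution is the deduction of Lemma 2 from these last two ingredients, which we have not seen elsewhere, and the resulting proof of the Theorem.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X\in\mathbb R^d$ and $E(Y^2)<\infty$. Under the null hypothesis, the density of $Y$ given $X=x$, relative to some dominating measure, is

$$\exp\{y\theta-b(\theta)\},\qquad\text{where } b'(\theta)=m(\beta_0^\top x). \tag{1}$$

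Here $m$ is the inverse link. The conditional variance is $\sigma^2(x)=v(m(\beta_0^\top x))$, where $v$ is the variance function. As in SLL, we assume that $\sigma^2(x)>0$. Write $\beta_n$ for the maximum likelihood estimator, and put

$$\epsilon_i=Y_i-m(\beta_0^\top X_i),\qquad q(x,\beta)=m'(\beta^\top x)\,x,\qquad w(t)=\frac{m'(t)^2}{v(m(t))}.$$

The score and the Fisher information of one observation are then

$$U_i=\frac{\epsilon_i\,q(X_i,\beta_0)}{\sigma^2(X_i)},\qquad C=E(U_iU_i^\top)=E\{w(\beta_0^\top X)XX^\top\}.$$

A *half-space* is a set $\{x:\beta^\top x\le k\}$ with $\beta\in\mathbb R^d$ and $k\in\mathbb R$. We allow $\beta=0$, so $\emptyset$ and $\mathbb R^d$ are half-spaces.

## 3 Methods and Test Statistics

### 3.1 The Generalized HL Test Statistic

Fix $-\infty=k_0<k_1<\dots<k_G=\infty$. Let $k_{n,0}\le\dots\le k_{n,G}$ be random endpoints with $k_{n,g}\xrightarrow{p}k_g$ in $[-\infty,\infty]$. Non-random endpoints are the special case $k_{n,g}=k_g$. Let $a(x)$ and $a_n(x)$ be the $G$-vectors whose $g$th entries are, respectively,

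$$\mathbf 1(k_{g-1}<\beta_0^\top x\le k_g)\qquad\text{and}\qquad \mathbf 1(k_{n,g-1}<\beta_n^\top x\le k_{n,g}).$$

The vector of grouped residuals is

$$S_n^1=n^{-1/2}\sum_{i=1}^n a_n(X_i)\{Y_i-m(\beta_n^\top X_i)\}.$$

Its limiting covariance, which SLL give entry by entry, is

$$\Sigma=A-BC^{-1}B^\top,\qquad A=\operatorname{diag}E\{a(X)\sigma^2(X)\},\qquad B=E\{a(X)q(X,\beta_0)^\top\}. \tag{2}$$

Multiplying out their hat-matrix formula for the estimator of $\Sigma$ gives

$$\Sigma_n=A_n-B_nC_n^{-1}B_n^\top, \tag{3}$$

where

$$\begin{aligned}
A_n&=\operatorname{diag}\Big\{\frac1n\sum_{i=1}^n a_n(X_i)\,v(m(\beta_n^\top X_i))\Big\},\\
B_n&=\frac1n\sum_{i=1}^n a_n(X_i)\,q(X_i,\beta_n)^\top,\\
C_n&=\frac1n\sum_{i=1}^n w(\beta_n^\top X_i)X_iX_i^\top .
\end{aligned}$$

The GHL statistic is $S_n^{1\top}\Sigma_n^+S_n^1$, where $+$ denotes the Moore-Penrose inverse.

### 3.2 GLMs for which the GHL Test is Valid

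The last part of the Theorem concerns models that meet two requirements.

(i) The distribution and link form one of the pairs in Table 1.

(ii) $X$ has compact support, the law of $\beta_0^\top X$ is absolutely continuous, and $\beta^\top X$ has an interval as its support whenever $\beta$ is near $\beta_0$.

**Table 1.** The models considered by SLL. The constants $\sigma^2$, $\kappa$, and $\lambda$ are known.

| Distribution | $v(\mu)$ | Links |
|---|---|---|
| Normal | $\sigma^2$ | identity |
| Bernoulli | $\mu(1-\mu)$ | logit, probit, cauchit, cloglog |
| Poisson | $\mu$ | log, square root |
| Gamma | $\mu^2/\kappa$ | log |
| Inverse Gaussian | $\mu^3/\lambda$ | log |
| Negative binomial | $\mu+\mu^2/\kappa$ | log |

For the square root link, $w(t)=4$ when $t\ne0$, and we set $w(0)=4$. In every other case $v\circ m$ is positive on all of $\mathbb R$.

## 4 Discussion

Two lemmas on finite point sets replace the theorem of Stute and Zhu, and $\Sigma$ appears as the covariance of a single random vector. For the consistency of $\Sigma_n$, one dominated convergence argument replaces SLL's three empirical process lemmas, their auxiliary condition (E), and its verification family by family.

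One could also shorten the original proof by quoting the Donsker property of the functions $\epsilon\,\mathbf 1(\beta^\top X\le k)$, together with Lemma 19.24 of van der Vaart (1998). That moves the difficulty into the citation. The standard proof of the Donsker property needs a Vapnik-Chervonenkis counting bound, a covering number bound, symmetrization, an exponential inequality, and chaining. Lemmas 2 and 3 take the place of all of these.

The price is a poor constant. Lemma 2 gives $K_d=2^{2^{d+1}}$, whereas chaining gives a constant of order $\sqrt d$. This does not affect the Theorem, in which $d$ is fixed.

The proof also uses less than the Theorem assumes. From condition (C) it needs only that $\beta_0^\top X$ has no atom at $k_1,\dots,k_{G-1}$. The interval requirement in (ii) is never used.

## Appendix

The following conditions and theorem are those of SLL.

**Condition (A).** The matrix $C$ is finite and positive definite, and

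$$n^{1/2}(\beta_n-\beta_0)=n^{-1/2}\sum_{i=1}^nC^{-1}U_i+o_P(1).$$

**Condition (B).** The function $m$ has a continuous derivative on $\mathbb R$, and $E\sup_{\|\beta-\beta_0\|\le r}\|q(X,\beta)\|<\infty$ for some $r>0$.

**Condition (B′).** The function $v(m(\beta^\top x))$ is continuous in $(x,\beta)$, and $E\sup_{\|\beta-\beta_0\|\le r}v(m(\beta^\top X))<\infty$ for some $r>0$.

**Condition (C).** The function $\tilde H(u,\beta)=E\{\sigma^2(X)\mathbf 1(\beta^\top X\le u)\}$ is uniformly continuous in $u$ at $\beta_0$. In particular, since $\sigma^2>0$, the law of $\beta_0^\top X$ has no atoms.

**Condition (D).** (i) $\Sigma_n\xrightarrow{p}\Sigma$, and (ii) $\operatorname{rank}(\Sigma_n)\xrightarrow{p}\operatorname{rank}(\Sigma)$.

**Theorem.** *Assume the null hypothesis (1) and $E(Y^2)<\infty$. Let the endpoints be fixed, or random and consistent.*

*(a) Under (A), (B), and (C), $S_n^1\xrightarrow{d}\mathrm{MVN}_G(0,\Sigma)$, with $\Sigma$ as in (2).*

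*(b) If, in addition, $\Sigma_n$ is any sequence of random matrices satisfying (D), then $S_n^{1\top}\Sigma_n^+S_n^1\xrightarrow{d}\chi^2_\nu$, where $\nu=\operatorname{rank}(\Sigma)$.*

*(c) Requirements (i) and (ii) of Section 3.2 imply (B), (B′), and (C). Together with (A), they imply that the estimator (3) satisfies (D)(i).*

## Supporting Information: Proof of the Theorem

The three lemmas are stated and proved in Section S.4.

### S.1 Verifying Conditions (B), (B′), and (C)

Assume (i) and (ii). For each pair in Table 1, the functions $m'$, $v\circ m$, and $w$ are continuous on $\mathbb R$. Hence

$$v(m(\beta^\top x)),\qquad q(x,\beta),\qquad w(\beta^\top x)xx^\top \tag{4}$$

are continuous in $(x,\beta)$. They are therefore bounded for $x$ in the compact support of $X$ and $\|\beta-\beta_0\|\le1$. This gives (B) and (B′).

The function $\tilde H(\cdot,\beta_0)$ is the distribution function of a finite measure without atoms, so it is uniformly continuous. If $\|X\|\le R$ almost surely and $\|\beta-\beta_0\|\le\delta$, then

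$$\tilde H(u-R\delta,\beta_0)\le\tilde H(u,\beta)\le\tilde H(u+R\delta,\beta_0).$$

Thus we also have $\tilde H(\cdot,\beta)\to\tilde H(\cdot,\beta_0)$ uniformly as $\beta\to\beta_0$, and (C) holds.

### S.2 Obtaining the Limiting Distributions

**Observations that can change group.** Assume (A) and (C). By (A) and the central limit theorem, $n^{1/2}(\beta_n-\beta_0)=O_P(1)$. For $\delta>0$, let

$$D_\delta=\{x:\|x\|>1/\delta\}\cup\{x:|\beta_0^\top x-k_g|\le\delta\text{ for some }0<g<G\}.$$

Since $\beta_0^\top X$ has no atoms,

$$\mathbf 1(X\in D_\delta)\downarrow0\quad\text{almost surely as }\delta\downarrow0. \tag{5}$$

Outside $D_\delta$, the value $\beta_0^\top x$ is bounded, is farther than $\delta$ from every $k_g$, and is within $\|\beta_n-\beta_0\|/\delta$ of $\beta_n^\top x$. So for each fixed $\delta$, with probability tending to one,

$$\|\beta_n-\beta_0\|\le\delta\qquad\text{and}\qquad a_n(x)=a(x)\ \text{ for all }x\notin D_\delta. \tag{6}$$

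**Proof of (a).** Put $\bar q(x,\beta)=\int_0^1q(x,\beta_0+t(\beta-\beta_0))\,dt$, so that

$$m(\beta^\top x)-m(\beta_0^\top x)=\bar q(x,\beta)^\top(\beta-\beta_0).$$

This gives the exact decomposition

$$S_n^1=n^{-1/2}\sum_{i=1}^n a(X_i)\epsilon_i-\bar B_n\,n^{1/2}(\beta_n-\beta_0)+\Delta_n, \tag{7}$$

where

$$\bar B_n=\frac1n\sum_{i=1}^na_n(X_i)\bar q(X_i,\beta_n)^\top,\qquad \Delta_n=n^{-1/2}\sum_{i=1}^n\{a_n(X_i)-a(X_i)\}\epsilon_i .$$

By (B), each entry of $\bar q$ satisfies the hypotheses of Lemma 1. Since $\bar q(x,\beta_0)=q(x,\beta_0)$, we get $\bar B_n\xrightarrow{p}B$.

To bound $\Delta_n$, fix $\delta$, let $I=\{i\le n:X_i\in D_\delta\}$, and put

$$M(I)=\max_{H}\Big|\sum_{i\in I}\epsilon_i\mathbf 1(X_i\in H)\Big|,$$

where $H$ ranges over all half-spaces. This is measurable, because half-spaces with rational coefficients pick out the same subsets of any finite set.

When (6) holds, only indices in $I$ contribute to $\Delta_n$. Each entry of $a_n-a$ is a signed sum of four half-space indicators, so in that case $|\Delta_{n,g}|\le4n^{-1/2}M(I)$ for every $g$.

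Given $X_1,\dots,X_n$, the set $I$ is fixed, and the $\epsilon_i$ are independent with mean zero and variances $\sigma^2(X_i)$. Lemma 2, applied conditionally, and Jensen's inequality yield

$$n^{-1/2}E\,M(I)\le K_d\,E\Big[\Big\{\frac1n\sum_{i\in I}\sigma^2(X_i)\Big\}^{1/2}\Big]\le K_d\big[E\{\sigma^2(X)\mathbf 1(X\in D_\delta)\}\big]^{1/2}.$$

By Markov's inequality, for every $\eta>0$,

$$\limsup_{n\to\infty}P(|\Delta_{n,g}|>\eta)\le\frac{4K_d}{\eta}\big[E\{\sigma^2(X)\mathbf 1(X\in D_\delta)\}\big]^{1/2}.$$

The right side tends to zero as $\delta\downarrow0$, by (5) and because $E\sigma^2(X)\le E(Y^2)<\infty$. Hence $\Delta_n\xrightarrow{p}0$.

Substituting (A) into (7) now gives

$$S_n^1=n^{-1/2}\sum_{i=1}^n\{a(X_i)\epsilon_i-BC^{-1}U_i\}+o_P(1).$$

The summands are independent and identically distributed with mean zero. Conditioning on $X_i$ shows that

$$E\{a(X_i)a(X_i)^\top\epsilon_i^2\}=A,\qquad E\{a(X_i)\epsilon_iU_i^\top\}=B,\qquad E(U_iU_i^\top)=C.$$

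Each summand therefore has covariance $A-2BC^{-1}B^\top+BC^{-1}B^\top=\Sigma$, and the central limit theorem proves (a). ∎

**Proof of (b).** This step is classical (Andrews, 1987), and we include it for completeness. Recall that $F^+$ is the unique matrix $Q$ such that $FQF=F$, $QFQ=Q$, and both $FQ$ and $QF$ are symmetric.

The map $F\mapsto F^+$ is continuous on the matrices of rank $\nu$. This is trivial for $\nu=0$. Otherwise, let $F_j\to F$, all of rank $\nu$. The operator norm of $F_j^+$ is the reciprocal of the $\nu$th singular value of $F_j$, so it stays bounded. Every limit point of $F_j^+$ satisfies the four conditions above, and thus equals $F^+$.

By (D)(ii), $\Sigma_n$ has rank $\nu$ with probability tending to one, so (D)(i) gives $\Sigma_n^+\xrightarrow{p}\Sigma^+$. By (a) and Slutsky's theorem,

$$S_n^{1\top}\Sigma_n^+S_n^1\xrightarrow{d}Z^\top\Sigma^{1/2}\Sigma^+\Sigma^{1/2}Z,$$

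where $Z$ is standard normal in $\mathbb R^G$. The matrix $\Sigma^{1/2}\Sigma^+\Sigma^{1/2}$ is an orthogonal projection of rank $\nu$, so the limit is $\chi^2_\nu$. ∎

### S.3 Proof of Consistency of $\Sigma_n$

Assume (i), (ii), and (A). By Section S.1, Lemma 1 applies to every entry of the three functions in (4). It gives $A_n\xrightarrow{p}A$, $B_n\xrightarrow{p}B$, and $C_n\xrightarrow{p}C$. Since $C$ is invertible, so is $C_n$ with probability tending to one, and $\Sigma_n\xrightarrow{p}\Sigma$. This completes the proof of (c). ∎

**Remark.** Without (ii), the same argument works under (i), (A), (B), (B′), and (C), provided that for some $r>0$,

$$E\sup_{\|\beta-\beta_0\|\le r}w(\beta^\top X)\|X\|^2<\infty.$$

By the mean value theorem, this follows from the third and sixth moment bounds in SLL's condition (E). Their supplementary result for unbounded covariates is therefore covered too.

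### S.4 Three Lemmas

**Lemma 1.** *Assume (A) and (C). Let the real function $h(x,\beta)$ be measurable in $x$ and continuous in $\beta$, with $E\sup_{\|\beta-\beta_0\|\le r}|h(X,\beta)|<\infty$ for some $r>0$. Then*

$$\frac1n\sum_{i=1}^na_n(X_i)h(X_i,\beta_n)\xrightarrow{p}E\{a(X)h(X,\beta_0)\}.$$

*The same holds with $a_n$ and $a$ replaced by $1$.*

**Proof.** Let $\delta\le r$. When (6) holds, each entry of $a_n(x)h(x,\beta_n)-a(x)h(x,\beta_0)$ is bounded in absolute value by

$$\rho_\delta(x)=\sup_{\|\beta-\beta_0\|\le\delta}|h(x,\beta)-h(x,\beta_0)|+|h(x,\beta_0)|\,\mathbf 1(x\in D_\delta).$$

The sample mean of $\rho_\delta$ converges to $E\rho_\delta(X)$, which tends to zero as $\delta\downarrow0$ by (5) and dominated convergence. Replacing $(a_n,\beta_n)$ by $(a,\beta_0)$ thus changes the average by $o_P(1)$, and the law of large numbers finishes the proof. The same bound serves when $a_n$ and $a$ are replaced by $1$. ∎

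The second lemma uses the following case of the Efron-Stein inequality. Let $\epsilon_1,\dots,\epsilon_n$ be independent with finite variances. Let $T$ be a function of them that changes by at most $|t|$ when any one argument changes by $t$. Then

$$\operatorname{Var}(T)\le\sum_i\operatorname{Var}(\epsilon_i). \tag{8}$$

To see this, let $E_i$ integrate out $\epsilon_i$ alone, and let $T^{(i)}$ be $T$ with $\epsilon_i$ replaced by an independent copy. Then $T-ET$ is the sum of the orthogonal martingale differences $E(T-E_iT\mid\epsilon_1,\dots,\epsilon_i)$. The $i$th of these has second moment at most $E(T-E_iT)^2=\frac12E(T-T^{(i)})^2\le\operatorname{Var}(\epsilon_i)$.

**Lemma 2.** *For each $d$ there is a constant $K_d$ with the following property. Let $I$ be finite, let $x_i\in\mathbb R^d$ be fixed, and let $\epsilon_i$ be independent with mean zero and variances $\sigma_i^2\in(0,\infty)$, for $i\in I$. For $J\subseteq I$, put*

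$$M(J)=\max_H\Big|\sum_{i\in J}\epsilon_i\mathbf 1(x_i\in H)\Big|,$$

*where $H$ ranges over all half-spaces. Then $E\,M(I)\le K_d\big(\sum_{i\in I}\sigma_i^2\big)^{1/2}$.*

**Proof.** Take $N=N_d$ from Lemma 3 and put $K_d=4N^2$. We use induction on the size of $I$, the empty case being trivial. Rescale so that $\sum_{i\in I}\sigma_i^2=1$, and let $J_1,\dots,J_N$ be the sets that Lemma 3 provides for the probabilities $p_i=\sigma_i^2$.

Every half-space contains all or none of the points indexed by some $J_l$. Therefore

$$M(I)\le\max_{l\le N}T_l,\qquad\text{where } T_l=\Big|\sum_{i\in J_l}\epsilon_i\Big|+M(I\setminus J_l).$$

The first term of $T_l$ has second moment at most $1$. The set $I\setminus J_l$ is smaller than $I$ and carries total variance at most $1-1/N$. By the induction hypothesis,

$$ET_l\le1+K_d\sqrt{1-1/N}\le1+K_d-\frac{K_d}{2N}=K_d+1-2N.$$

Each $\epsilon_i$ enters only one of the two terms of $T_l$, so (8) applies and gives $\operatorname{Var}(T_l)\le1$. Hence

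$$E\,M(I)\le\max_lET_l+E\Big[\Big\{\sum_{l=1}^N(T_l-ET_l)^2\Big\}^{1/2}\Big]\le K_d+1-2N+\sqrt N\le K_d .$$

This completes the induction. ∎

**Lemma 3.** *Define $N_0=1$ and $N_d=2N_{d-1}^2$. Let $p$ be a probability distribution on a finite set $I$, and let $x_i\in\mathbb R^d$ for $i\in I$. There is a list of $N_d$ subsets of $I$, each of probability at least $1/N_d$, with the following property. For every half-space $H$, some set $J$ on the list has either all or none of its points $x_i$ in $H$.*

Neither the points nor the listed sets need be distinct.

**Proof.** We use induction on $d$. For $d=0$ all the points coincide, and we list $I$ itself. Let $d\ge1$ and $L=N_{d-1}$.

*Pairing the points.* After a rotation and a translation, we may assume that distinct points have distinct first coordinates, and that $0$ is a median of the first coordinate under $p$. Dividing any mass at the median suitably, write $p=(p^-+p^+)/2$. Here $p^-$ and $p^+$ are probability distributions carried by the indices whose points have first coordinate $\le0$ and $\ge0$, respectively.

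Give the pair $(i,j)$ probability $p_i^-p_j^+$, and discard the pairs of probability zero. For a remaining pair, let $-s\le0\le t$ be the first coordinates of $x_i$ and $x_j$. Parametrizing the line through these points, write

$$x_i=z_{ij}-s\,e_{ij},\qquad x_j=z_{ij}+t\,e_{ij}, \tag{9}$$

where $z_{ij}$ has first coordinate $0$ and $e_{ij}$ has first coordinate $1$. If $s=t=0$, then $x_i=x_j=z_{ij}$ and any such $e_{ij}$ will do.

*Forming the list.* The $z_{ij}$ lie in one hyperplane and the $e_{ij}$ in another. Each hyperplane is a copy of $\mathbb R^{d-1}$, and a half-space of $\mathbb R^d$ meets it in a half-space.

Apply the induction hypothesis to the $z_{ij}$. Within each of the $L$ resulting sets of pairs, apply it again to the $e_{ij}$, using conditional probabilities. This produces $L^2$ sets of pairs, each of probability at least $L^{-2}$.

For each such set $\Pi$, list the set $\Pi^-$ of its first indices and the set $\Pi^+$ of its second indices. The list has $2L^2=N_d$ members, and

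$$p(\Pi^\pm)\ge\tfrac12\,p^\pm(\Pi^\pm)\ge\tfrac12L^{-2}=1/N_d .$$

*Checking a half-space.* Let $H=\{x:\beta^\top x\le k\}$. By construction, there is a set $\Pi$ on which both $\mathbf 1(\beta^\top z_{ij}\le k)$ and $\mathbf 1(\beta^\top e_{ij}\le0)$ are constant. By (9), the corresponding entry of the following table holds for every $(i,j)\in\Pi$.

| | $\beta^\top e_{ij}\le0$ | $\beta^\top e_{ij}>0$ |
|---|---|---|
| $\beta^\top z_{ij}\le k$ | $x_j\in H$ | $x_i\in H$ |
| $\beta^\top z_{ij}>k$ | $x_i\notin H$ | $x_j\notin H$ |

In each case, one of $\Pi^-$ and $\Pi^+$ has all or none of its points in $H$. ∎
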